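# The Scheduler as a Maxwell Demon: Exact Escape Exponents for Adaptive Block Langevin Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid analog/digital samplers run a Langevin diffusion on one block of variables at a time, and a digital host decides which block comes next. If the host ignores the state, the Gibbs measure is preserved, and climbing a height $\Delta$ at inverse temperature $\beta$ takes time about $e^{\beta\Delta}$. We ask how much faster the climb can be when the host looks at the state before choosing. The host applies no force and writes no values.

For quadratic potentials with isotropic blocks, which include single coordinates, we find the optimal exponent exactly. It is $\Delta/G$, where $\sqrt G$ is the greatest length of a block coordinate descent path started at unit distance from the minimizer. With $b$ blocks, $G$ is always at least $b$, and for every condition number $\kappa>1$ it can be exponential in $b$. Consequently, $O(\log\beta)$ extra harmonic variables let the host cross a fixed barrier in time polynomial in $\beta$. Conversely, we prove a non-asymptotic bound for all selection rules, arbitrary blocks, smooth strongly convex potentials and bounded device error. It shows that the gain is never more than exponential in $b$.

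## 1 Introduction

An analog accelerator can hold only part of a large problem. Hybrid large-neighborhood local search (LNLS) therefore evolves one block of variables on the device while the others stay frozen in memory. Burns et al. (2024) modeled this scheme as *block Langevin diffusion* (BLD) and studied randomized and cyclic block selection.

Both rules ignore the state, although the host reads it at every swap. Practical solvers do use it, for example to rank variables by their effect on the energy (Booth et al., 2017). Without noise this cannot raise the objective, because every block flow decreases it. With noise, the host can wait for a fluctuation and freeze it. It can then use the frozen fluctuation to push on another block. This leads to the question of this paper: *how far can the choice of blocks alone lower the Arrhenius exponent?*

The answer comes from a deterministic object, the length of coordinate descent paths. An optimal host chooses a descent path that is as long as possible and plays it backwards.

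We make three contributions.

1. We determine the optimal exponent for leaving any convex set under a quadratic potential with isotropic blocks (Theorem 1).
2. We determine the worst-case exponential growth rate of the gain in $b$ up to a universal factor, for every condition number (Theorem 2). This gives polynomial-time barrier crossing (Corollary 2).
3. We bound the objective under every selection rule, including on a non-ideal device (Theorem 3).

## 2 Background

### 2.1 Related Works

We take the model from Burns et al. (2024) and use none of their theorems. Quantitative results for coordinate samplers, such as Ding et al. (2021), Ascolani et al. (2024), Goyal et al. (2025) and Power (2026), concern state-independent selection. Non-reversible and degenerate diffusions that preserve the Gibbs measure change the Eyring–Kramers prefactor but keep its exponent (Lee & Seo, 2020; Bony et al., 2022).

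The closest work on state-dependent selection is Łatuszyński et al. (2013), who show by example that it can destroy the ergodicity of a Gibbs sampler. To our knowledge, the largest possible effect on escape times has not been determined. For independent blocks, choosing which process to advance is a bandit problem (Dumitriu et al., 2003), whereas our blocks interact. Dupuis & Kushner (1989) study the control of small-noise escape probabilities by large deviations.

Rectifying fluctuations by feedback is the idea behind information ratchets (Toyabe et al., 2010). Esposito & Schaller (2012) treat feedback that changes rates but not energies, and Ohzeki (2026) reads the acceptance step of MCMC as a Maxwell demon. These works concern the balance of entropy and information.

On the deterministic side, orbits of projections onto finitely many affine subspaces are bounded (Aharoni et al., 1984; Meshulam, 1996). For linear subspaces of $\mathbb R^d$ they have finite length (Güntürk & Thao, 2019), so the finiteness of $G$ is known. Lemma 1 is a nonlinear version with explicit constants, and the idea of inducting on subfamilies comes from this literature. The construction for Theorem 2 uses the familiar gap between a triangular matrix and its comparison matrix (Higham, 2002, Chapter 8).

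### 2.2 Block Langevin Diffusion

Split $\mathbb R^d$ into coordinate subspaces $B_1,\dots,B_b$, with dimensions $d_i$ and orthogonal projections $U_i$. Put $U_0=0$. For $S\subseteq[b]$, write $B_S=\bigoplus_{i\in S}B_i$ and $U_S=\sum_{i\in S}U_i$.

A *scheduler* is a right-continuous process $I_t\in\{0,1,\dots,b\}$ with finitely many jumps on bounded intervals. It is adapted to a filtration for which $W$ is a Brownian motion, and the value $0$ leaves the device idle. The state obeys

$$dX_t=-U_{I_t}\nabla f(X_t)\,dt+\sqrt{2/\beta}\;U_{I_t}\,dW_t. \tag{1}$$

While block $i$ runs, the generator is $\mathcal L_i=\beta^{-1}\operatorname{tr}(U_i\nabla^2)-\nabla_if\cdot\nabla_i$, where $\nabla_i=U_i\nabla$.

A scheduler is *oblivious* if it is independent of $W$. It is *$\lambda$-clocked* if it jumps only at multiples of $\lambda$. Randomized and cyclic BLD with step duration $\lambda$ have both properties.

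### 2.3 The Arrhenius Law

Ordinary Langevin diffusion needs time $e^{\beta\Delta+o(\beta)}$ to climb a height $\Delta$ from the bottom of a well (Freidlin & Wentzell, 2012). An oblivious scheduler does no better.

To see this, let $f(x)=\frac12x^\top Hx$ with $0\prec H\preceq L\,\mathrm{Id}$, and let $X_0=0$. Each block preserves $\mathcal N(0,(\beta H)^{-1})$. Given the schedule, $X_t$ is therefore a centered Gaussian with covariance at most $(\beta H)^{-1}$. For $0<\theta<1$ we get $\mathbb Ee^{\theta\beta f(X_t)}\le(1-\theta)^{-d/2}$. Since $\mathcal L_ie^{\theta\beta f}\le Ld\,e^{\theta\beta f}$, Itô's formula gives

$$\mathbb P\Big(\sup_{t\le T}f(X_t)\ge\Delta\Big)\le\big(1+LdT(1-\theta)^{-d/2}\big)e^{-\theta\beta\Delta}. \tag{2}$$

## 3 Main Results

### 3.1 Descent Paths as a Norm

We use two assumptions, the second a special case of the first.

**Assumption 1.** $f\in C^2$ and $\gamma\,\mathrm{Id}\preceq\nabla^2f\preceq L\,\mathrm{Id}$ with $\gamma>0$. We write

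$$\kappa=L/\gamma,\qquad K=1+\frac{(\kappa-1)^2}{\kappa+3},\qquad \Gamma=b^2K^{b-1}.$$

**Assumption 2.** $f(x)=\frac12x^\top Hx$ with $H\succ0$, and $U_iHU_i=h_iU_i$ for scalars $h_i$.

The condition on $U_iHU_i$ is automatic when the blocks are single coordinates.

Let $\langle x,y\rangle_H=x^\top Hy$. Let $Q_Sx$ be the minimizer of $\|\cdot\|_H$ on $x+B_S$, so that $Q_S$ is the $H$-orthogonal projection with kernel $B_S$. A *descent path* is a finite sequence $z_k=Q_{i_k}z_{k-1}$, with the blocks $i_k$ in any order. Define

$$\ell(z)=\sup_{\text{paths with }z_0=z}\ \sum_k\|z_k-z_{k-1}\|_H,\qquad N(x)=\max_{\ell(z)\le1}\langle z,x\rangle_H,\qquad G=\max_{\|z\|_H=1}\ell(z)^2 .$$

The function $\ell$ is a supremum of seminorms, and it is finite by Lemma 2 in Appendix A. Cyclic descent converges to $0$, so $\ell\ge\|\cdot\|_H$. Thus $\ell$ and $N$ are dual norms, and

$$N(x)\le\|x\|_H\le\sqrt G\,N(x), \tag{3}$$

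where the constant $\sqrt G$ is attained. We call $G$ the *gain*.

### 3.2 The Optimal Escape Exponent

**Theorem 1 (Adaptive Arrhenius Law).** *Suppose Assumption 2 holds and $X_0=0$. Let $\mathcal O\ne\mathbb R^d$ be an open convex set containing $0$, with exit time $\tau_{\mathcal O}$. Then*

$$\lim_{\beta\to\infty}\frac1\beta\log\ \inf_{\text{schedulers}}\mathbb E\tau_{\mathcal O}=\frac12\min_{x\notin\mathcal O}N(x)^2 .$$

*For $\mathcal O=\{f<\Delta\}$ the limit is $\Delta/G$. The limit is the same if the infimum is restricted to $\lambda$-clocked schedulers, for any fixed $\lambda>0$.*

The exponent is approached by the following rule, which needs only the state at clock ticks and a counter.

> **Algorithm 1: Reversed Descent**
>
> **Input:** a descent path with nonzero steps $w_k=z_{k-1}-z_k\in B_{i_k}$ for $1\le k\le n$, a level $s>0$, and a step duration $\lambda$.
>
> **For** $k=n,n-1,\dots,1$: run block $i_k$ in steps of duration $\lambda$ until $\langle w_k,X\rangle_H\ge s\|w_k\|_H$.

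Each stage waits for a fluctuation of energy $s^2/2$. The waiting times add, so the whole run has exponent $s^2/2$. The displacements also add, and at the end $\langle z_0,X\rangle_H$ is at least $s$ times the length of the path.

The harder half of the theorem is that no other rule is faster. A scheduler can make exponentially many attempts while keeping its partial progress, so a large deviation bound on a fixed horizon is not enough. Appendix B shows that $N$ is constant along any group of blocks that is close to its own minimizer. A counting argument then bounds the time during which $N$ can change.

**Corollary 1 (General Wells).** *Let $f\in C^2$ have bounded Hessian and a local minimum $f(0)=0$, and suppose $H=\nabla^2f(0)$ is as in Assumption 2. For exit from the component of $\{f<\Delta\}$ containing $0$, the lower and upper limits of $\beta^{-1}\log\inf\mathbb E\tau$ as $\beta\to\infty$ are both $(1+o(1))\Delta/G$ as $\Delta\to0$.*

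### 3.3 The Size of the Gain

**Theorem 2 (Exponential Gain).**

1. *For every $H\succ0$ with condition number $\kappa$ and every partition into $b$ blocks,*
$$b\le G\le\kappa b^2K^{b-1}.$$
2. *For every $\kappa>1$ there is $c>0$ with the following property. For every $b$, some $H$ with $b$ scalar blocks and condition number at most $\kappa$ has*
$$G\ge c\,K^{b/24}.$$

The matrices in part 2 are ladders: the variables form layers whose width depends only on $\kappa$, and only equal or adjacent layers interact. We can attach such a ladder to a one-dimensional double well.

**Corollary 2 (Polynomial-Time Barrier Crossing).** *Fix $\kappa>1$, $\lambda>0$ and $R\ge1$. Let $V\in C^2(\mathbb R)$ have bounded second derivative, with $V''\le1$ everywhere and $V(u)=u^2/2$ for $u\le1$. For each $\beta\ge2$ there is a matrix $H$ of size $d=O(\log\beta)$, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, such that*

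$$f(x)=\tfrac12x^\top Hx-\tfrac12x_d^2+V(x_d)$$

*satisfies $\min_{x_1,\dots,x_{d-1}}f=V(x_d)$. With scalar blocks, $X_0=0$ and $\tau=\inf\{t:X_{t,d}\ge R\}$:*

1. *every oblivious scheduler has $\mathbb E\tau\ge e^{(1/2-o(1))\beta}$;*
2. *some $\lambda$-clocked scheduler has $\mathbb E\tau\le\beta^{O(1)}$.*

For example, $R$ may be a second minimum of $V$.

**Observations:** The quantity $\log K$ is of order $(\kappa-1)^2$ near $\kappa=1$ and of order $\log\kappa$ for large $\kappa$. Theorem 2 identifies the growth rate up to a constant in both regimes. In particular, couplings of any fixed positive operator norm allow an exponential gain.

A polynomial time cannot be avoided in Corollary 2. Since $\mathcal L_if\le\sqrt\kappa/\beta$, every scheduler needs mean time at least $\beta/(2\sqrt\kappa)$.

### 3.4 General Potentials and Finite Variation

We now allow arbitrary blocks and non-quadratic potentials. The main tool is deterministic.

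**Lemma 1 (Stability Under Any Schedule).** *Suppose Assumption 1 holds. For any schedule, let $\dot y_t=-U_{I_t}(\nabla f(y_t)+e_t)$ with $\|U_{I_t}e_t\|\le\varepsilon$. Then for all $t$,*

$$f(y_t)\le f(y_0)+\frac{\Gamma\varepsilon^2}{2\gamma}.$$

Following Burns et al. (2024), we model a non-ideal device by replacing $\nabla f$ in (1) with a fixed Lipschitz field $g$.

**Theorem 3 (Accuracy Under Any Scheduler).** *Suppose Assumption 1 holds, $\min f=0$, and $\|U_i(g(x)-\nabla f(x))\|\le\zeta$ for all $i$ and $x$. Fix $T>0$ and $\delta\in(0,1)$, and put $D=\frac d2+b\log\frac{b(1+LT)}\delta$. For every scheduler, with probability at least $1-\delta$,*

$$\sup_{t\le T}\sqrt{f(X_t)}\le\sqrt{f(X_0)}+\sqrt\Gamma\left(\frac\zeta{\sqrt{2\gamma}}+3\sqrt{\frac{\kappa D}\beta}\right).$$

**Observations:** The scheduler need not visit every block or respect a minimum step duration. The contribution of device error does not grow with $T$.

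On an ideal device started at the minimizer, the theorem shows that the exponent for climbing a height $\Delta$ is at least $\Delta/(9\kappa b\Gamma)$. Scheduling therefore never removes the exponential cost of leaving a fixed strongly convex well. By Theorems 1 and 2, the exponential dependence on $b$ in the thermal term is necessary.

## 4 Closed-Form Examples

Throughout this section the blocks are scalar and $H_{ii}=1$.

**Independent coordinates.** If $H=\mathrm{Id}$, then $\ell=\|\cdot\|_1$, $N=\|\cdot\|_\infty$ and $G=b$. The host raises the coordinates one at a time.

**Two coordinates.** Let $H_{12}=-\rho$ with $0\le\rho<1$. In the $H$-geometry, descent alternates between two lines whose angle has cosine $\rho$. From a unit vector, the first step has some length $\sin\psi$, and the later steps sum to $\cos\psi\,\sqrt{1-\rho^2}/(1-\rho)$. Maximizing over $\psi$ gives

$$G=\frac2{1-\rho}=\kappa+1 .$$

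**Attractive couplings.** Suppose $H_{ij}\le0$ for $i\ne j$, so that $H^{-1}$ has nonnegative entries. If $c=Hz\ge0$, descent keeps $Hz\ge0$ and only lowers coordinates. Hence $\ell(z)=c^\top H^{-1}\mathbf 1$, and the optimal exponent for reaching $\{c^\top x\ge1\}$ is

$$\frac1{2(c^\top H^{-1}\mathbf 1)^2}\qquad\text{in place of}\qquad\frac1{2\,c^\top H^{-1}c}.$$

For instance, take a chain of $2n-1$ sites with $H_{i,i\pm1}=-\frac12$. The exponent for raising the middle site to height $1$ drops from $1/(2n)$ to $1/(2n^4)$.

Splitting a general $c$ into positive and negative parts gives $G\le\kappa^2b$. An exponential gain is therefore impossible with attractive couplings.

## 5 Conclusion

**Findings:** State-dependent block selection changes the Arrhenius exponent. For quadratic potentials with isotropic blocks, the energy $\frac12\|x\|_H^2$ is replaced by $\frac12N(x)^2$, where $N$ is dual to the length of descent paths. At any fixed condition number above $1$, the worst-case gain is exponential in the number of blocks.

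**Limitations:** The exact formula needs Assumption 2. Outside it we prove only the local statement, the example and the bound in Corollary 1, Corollary 2 and Theorem 3. The two exponents in Theorem 2 differ by a constant factor. Algorithm 1 is told in which direction to push, so it does not search an unknown landscape.

**Directions for Future Work:** It remains to find the exact exponent for anisotropic blocks and for deep non-quadratic wells. It would also be useful to know how much of the gain is realized, perhaps unintentionally, by the selection heuristics now in use.

# Supplementary Materials

Constants $C$ may change from line to line. They never depend on $\beta$ or on the scheduler.

An *$S$-round* is a time interval in which every block of $S$ runs for at least unit time. A *round* is a $[b]$-round. Rounds are marked *greedily* if each one ends as early as possible. In a greedy $S$-round, complete or not, some block of $S$ runs for time at most $1$.

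## A Deterministic Estimates

### A.1 Proof of Lemma 1

Let $y^S$ minimize $f$ on $y+B_S$, and put $f^S(y)=f(y^S)$. Then $f^S$ is constant along $B_S$, and $\nabla f^S(y)=\nabla f(y^S)$. Write $\omega=\sqrt{K-1}$.

Fix $i\notin S$ and set $q=\nabla_if(y)-\nabla_if(y^S)$. We claim that

$$\|q\|^2\le2\gamma\omega^2\,\big(f(y)-f^S(y)\big). \tag{4}$$

Let $v=y-y^S$ and $a=\nabla f(y)-\nabla f(y^S)$. Since $U_iv=0$, we have $\|q\|\le\|a-\gamma v\|$ and

$$\|q\|\le\big\|a-\tfrac{L+\gamma}2v\big\|\le\tfrac{L-\gamma}2\|v\|.$$

If $L=\gamma$, then $q=0$. Otherwise $f-\frac\gamma2\|\cdot\|^2$ is convex and $(L-\gamma)$-smooth. The standard lower bound for such functions, together with $\nabla f(y^S)\cdot v=0$, gives

$$f(y)-f(y^S)\ge\frac\gamma2\|v\|^2+\frac{\|a-\gamma v\|^2}{2(L-\gamma)}\ge\frac{L+3\gamma}{2(L-\gamma)^2}\|q\|^2 .$$

This proves (4).

Define $\Gamma_0=0$ and $\Gamma_{k+1}=\Gamma_k+(1+\omega\sqrt{\Gamma_k})^2$. Then $\sqrt{\Gamma_{k+1}}\le\sqrt{K\Gamma_k}+1$, so $\Gamma_b\le\Gamma$. Put

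$$u(y)=\max_{S\subseteq[b]}\Big[f^S(y)+\frac{\varepsilon^2\Gamma_{|S|}}{2\gamma}\Big].$$

Since $f\le u\le f+\varepsilon^2\Gamma/(2\gamma)$, it suffices to show that $u(y_t)$ does not increase.

This function of $t$ is locally Lipschitz. At almost every $t$, its derivative equals that of $f^S(y_t)$ for a maximizing set $S$. The derivative vanishes if the device is idle or $I_t\in S$.

Suppose instead that $I_t=i\notin S$. Let $k=|S|$ and $p=\nabla_if(y^S)$.

- Comparing $S$ with $\emptyset$ gives $f-f^S\le\varepsilon^2\Gamma_k/(2\gamma)$. By (4), $\|q\|\le\varepsilon\omega\sqrt{\Gamma_k}$.
- Comparing $S$ with $S\cup\{i\}$ and using strong convexity gives $\|p\|^2\ge2\gamma(f^S-f^{S\cup\{i\}})\ge\varepsilon^2(1+\omega\sqrt{\Gamma_k})^2$.

Thus $\|p\|\ge\|q\|+\varepsilon$, and the derivative $-p\cdot(p+q+U_ie_t)$ is nonpositive. ∎

### A.2 Length and Forgetting

**Lemma 2.** *Let $f=\frac12x^\top Hx$ satisfy Assumption 1, with arbitrary blocks.*

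1. *Every solution of $\dot z=-U_{I_t}Hz$ has Euclidean length at most $\sqrt{\Gamma/\gamma}\,\|z_0\|_H$. Hence $G\le\kappa\Gamma$.*
2. *If $y$ is as in Lemma 1 and $[0,T]$ contains $M$ consecutive rounds, then $\|y_T\|_H\le C(\|y_0\|_H/M+\varepsilon)$. Here $C$ depends only on $\gamma$, $L$ and $b$.*

*Proof.* For part 1, run the schedule on $[0,T]$ in reverse from $y_0=0$. Use the error $e_t=\dot z_{T-t}/\|\dot z_{T-t}\|$, taken to be zero where $\dot z_{T-t}=0$. Differentiation gives

$$\frac d{dt}\langle z_{T-t},y_t\rangle_H=\|\dot z_{T-t}\|.$$

The length therefore equals $\langle z_0,y_T\rangle_H$, and $\|y_T\|_H^2\le\Gamma/\gamma$ by Lemma 1. The vertices of a descent path are limits of points on such flows, as the dwell times tend to infinity. Since $\|\cdot\|_H\le\sqrt L\|\cdot\|$, we obtain $G\le\kappa\Gamma$.

For part 2, linearity and Lemma 1 reduce the claim to $\varepsilon=0$. By part 1, the path has length at most $a=C\|y_0\|_H/M$ during one of the rounds. In that round, each block $i$ has a time at which $\|U_iHy\|=\|\dot y\|\le a$. At the end of the round, therefore, $\|Hy\|\le b(1+L)a$. Afterwards $\|y\|_H$ does not increase. ∎

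## B Proof of Theorem 1

### B.1 Analysis of Algorithm 1

Let $x^{(k)}$ be the state at the end of stage $k$, with $x^{(n+1)}=0$. The vector $z_k$ is $H$-orthogonal to $B_{i_k}$, and $x^{(k)}-x^{(k+1)}\in B_{i_k}$. Hence

$$\langle z_{k-1},x^{(k)}\rangle_H\ge\langle z_k,x^{(k+1)}\rangle_H+s\|w_k\|_H .$$

Summing over $k$ gives

$$\langle z_0,x^{(1)}\rangle_H\ge s\sum_k\|w_k\|_H. \tag{5}$$

We now bound the duration. During stage $k$, the process $\xi=\sqrt\beta\,\langle w_k,X\rangle_H/\|w_k\|_H$ satisfies

$$d\xi=-h\xi\,dt+\sqrt{2h}\,dW',\qquad h=h_{i_k},$$

for a scalar Brownian motion $W'$. The stage ends at the first tick with $\xi\ge u$, where $u=s\sqrt\beta$.

Divide the stage into attempts. An attempt started at $\xi$ lasts for the least multiple $t$ of $\lambda$ such that $e^{ht}\ge(2+|\xi|)(2+u)$. Its endpoint is Gaussian, with mean at most $1/(2+u)$ in modulus and variance in $[1-(2+u)^{-2},1]$. The attempt therefore succeeds with conditional probability at least $e^{-u^2/2}/(C(1+u))$. Given the start of one attempt, the mean duration of the next is at most $C\log(2+u)$. So a stage started at $\xi_0$ has conditional mean duration at most

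$$C\big[\log(2+|\xi_0|)+\Phi\big],\qquad\Phi=(1+u^2)e^{u^2/2}.$$

Since $\mathcal L_if\le Ld_i/\beta$, every stopping time $\sigma$ satisfies

$$\beta\,\mathbb E\|X_\sigma\|_H^2\le C(\beta+\mathbb E\sigma). \tag{6}$$

Also $|\xi|\le\sqrt\beta\|X\|_H$. By induction over the stages, the mean total duration $\mathcal T$ is finite, and Jensen's inequality gives $\mathcal T\le Cn[\log(2+\beta+\mathcal T)+\Phi]$. Using $\log(2+\beta+\mathcal T)\le\log(2+\beta)+\sqrt{\mathcal T}$, we conclude that

$$\mathcal T\le Cn^2\big[\log(2+\beta)+(1+\beta s^2)e^{\beta s^2/2}\big]. \tag{7}$$

Here $C$ depends only on $\lambda$, $\gamma$, $L$ and $\max_id_i$.

Let $x^*\notin\mathcal O$ attain $r=\min_{x\notin\mathcal O}N(x)$. By separation, there is $z\neq0$ such that $\langle z,x\rangle_H<\langle z,x^*\rangle_H\le r\ell(z)$ for all $x\in\mathcal O$. Given $s>r$, choose a descent path from $z$ of length at least $r\ell(z)/s$. By (5), Algorithm 1 leaves $\mathcal O$. Applying (7) and letting $s\downarrow r$ proves the upper bound, with $\lambda$-clocked schedulers.

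### B.2 Flatness of the Dual Norm

For the lower bound we may assume that all $h_i=1$. Indeed, multiply block $i$ by $\sqrt{h_i}$ and count its running time at rate $h_i$. This preserves the $H$-geometry and changes exit times by bounded factors. Now $x-Q_ix=U_iHx$, and $\|\cdot\|_H$ is Euclidean on each block.

For nonempty $S$, let $\ell_S$ and $N_S$ be the norms of Section 3.1 for the restriction of $f$ to $B_S$. Put

$$R_S(x)=N_S(x-Q_Sx).$$

This is a seminorm with $R_S\le\|\cdot\|_H$, and $R_{\{i\}}(x)=\|U_iHx\|$.

**Lemma 3.** *If $y-x\in B_S$, then $N(y)\le\max\{N(x),R_S(y)\}$.*

*Proof.* A descent path from $z$ that uses only blocks of $S$ has the same steps as the corresponding path from $z-Q_Sz$. Continued cyclically within $S$, it converges to $Q_Sz$. Since $\ell$ is continuous,

$$\ell(z)\ge\ell_S(z-Q_Sz)+\ell(Q_Sz).$$

As $Q_Sy=Q_Sx$, it follows that

$$\langle z,y\rangle_H=\langle Q_Sz,x\rangle_H+\langle z-Q_Sz,y-Q_Sy\rangle_H\le\ell(z)\max\{N(x),R_S(y)\}.\qquad∎$$

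Fix $s>0$. Call a time $t$ *exposed* if $I_t\ne0$ and $R_S(X_t)>s$ for every $S\ni I_t$. Let $\mathcal A_t$ be the Lebesgue measure of the exposed times in $[0,t]$.

**Lemma 4.** *Let $\varepsilon>0$ and $N(X_0)\le s<r$. There is $C=C(H,s,\varepsilon)$ such that for all $D\ge0$,*

$$\mathbb P\big(\exists t:\ N(X_t)\ge r,\ \mathcal A_t\le D\big)\le e^{CD}e^{-\beta s(r-s-2\varepsilon)}.$$

*Proof.* Let $F$ be the convolution of $\max\{N,s+\varepsilon\}$ with a smooth probability density supported in $\{\|\cdot\|_H\le\varepsilon/2\}$. Then $F$ is convex, has bounded Hessian, and satisfies $\|\nabla_iF\|\le1$.

By Lemma 3, $\max\{N,s+\varepsilon\}$ is constant on each set $(x+B_S)\cap\{R_S\le s+\varepsilon\}$. Hence $F$ is locally constant along $B_S$ at every point where $R_S\le s$.

In particular, for $w\in B_i$ with $\|w\|\le s$, the point $Q_ix+w$ minimizes the convex function $F$ on $x+B_i$. Convexity gives $\nabla_iF(x)\cdot(w-U_iHx)\le0$. Maximizing over $w$,

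$$\nabla_iF\cdot U_iHx\ge s\|\nabla_iF\|\ge s\|\nabla_iF\|^2 .$$

Therefore

$$e^{-\beta sF}\mathcal L_ie^{\beta sF}=\beta s\big(s\|\nabla_iF\|^2-\nabla_iF\cdot U_iHx\big)+s\operatorname{tr}(U_i\nabla^2F)$$

is at most $C$ everywhere, and it vanishes at times that are not exposed. So $\exp(\beta sF(X_t)-C\mathcal A_t)$ is a nonnegative supermartingale. We have $F(X_0)\le s+3\varepsilon/2$ and $F\ge N-\varepsilon/2$, and the maximal inequality finishes the proof. ∎

### B.3 A Counting Lemma

Fix an integer $M\ge1$ and $\delta\in(0,1]$. A time $t$ is *$S$-settled* if there is an interval $[t_0,t]$ that contains $M$ consecutive $S$-rounds and in which the blocks outside $S$ run for total time at most $\delta$. A time $t$ is *unsettled* if $I_t\ne0$ and $t$ is not $S$-settled for any $S\subsetneq[b]$ containing $I_t$.

**Lemma 5.** *For every schedule, the unsettled times in a greedy round, complete or not, have measure at most a constant $D(b,M,\delta)$.*

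*Proof.* We prove a stronger claim by induction on $k$. If $S\subsetneq[b]$ has $k$ elements, and the blocks outside $S$ run for total time at most $2$ in an interval, then the unsettled times in that interval have measure at most some $D_k$. For $k=0$, take $D_0=2$.

For $k\ge1$, cut the interval into at most $\lceil2/\delta\rceil$ pieces, in each of which the outside blocks run for time at most $\delta$. Mark $S$-rounds greedily within each piece.

In each of the first $M$ of these rounds, some $j\in S$ runs for time at most $1$. The claim for $S\setminus\{j\}$ therefore applies to that round. Every later time in the piece is $S$-settled, so it can be unsettled only while an outside block runs. Thus $D_k=\lceil2/\delta\rceil(MD_{k-1}+1)$ suffices.

Finally, in a greedy round some block $j$ runs for time at most $1$. Apply the claim to $[b]\setminus\{j\}$. ∎

### B.4 The Lower Bound

**Lemma 6.** *For $r,\eta>0$ there is $C$ such that, for $X_0=0$, all $\beta\ge1$, all schedulers and all stopping times $\tau$ of finite mean,*

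$$\mathbb P\Big(\sup_{t\le\tau}N(X_t)\ge r\Big)\le C(1+\mathbb E\tau)\,e^{-\beta(r^2/2-\eta)}. \tag{8}$$

Take $\tau=\tau_{\mathcal O}$ and $r=\min_{x\notin\mathcal O}N(x)$. If $\mathbb E\tau<\infty$, the left side equals $1$, and the lower bound of Theorem 1 follows. The value $\Delta/G$ comes from (3).

*Proof.* We use induction on $b$. For $b=1$, the argument below needs no induction hypothesis. All bounds are uniform over filtrations, so they may be applied after restarting at a stopping time and conditioning on an event known at that time.

Let $0=\sigma_0\le\sigma_1\le\cdots\le\infty$ be the ends of the greedy rounds. Note that $\sigma_k\ge k$.

**Step 1: one level, boundedly many rounds.** Fix $J$ and $0<s<r$. Suppose that $N(X_0)\le s$ and $\tau\le\sigma_J$. We show that for every $\eta>0$,

$$\mathbb P\Big(\sup_{t\le\tau}N(X_t)\ge r\Big)\le Ce^{\eta\beta}\Big[e^{-\beta s(r-s)}+(1+\mathbb E\tau)e^{-\beta s^2/2}\Big]. \tag{9}$$

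We may stop when $N(X)$ reaches $r$, so that $N(X)\le r$ on $[0,\tau]$. Fix $\varepsilon\in(0,s)$. The parameters $M$ and $\delta$ are chosen below. We discard two events.

First, for each nonempty $S\subsetneq[b]$, let $Z^S\in B_S$ solve (1) from $0$, with the same $W$ and the scheduler $I_t\mathbf 1\{I_t\in S\}$. By the induction hypothesis,

$$N_S(Z^S_t)\le s-\varepsilon\quad\text{for all such }S\text{ and all }t\le\tau, \tag{10}$$

except with probability at most $C(1+\mathbb E\tau)e^{-\beta((s-\varepsilon)^2/2-\varepsilon)}$.

Second, divide the running time of each block into cells of length $\delta$. On average, at most $b+\mathbb E\tau/\delta$ cells begin by time $\tau$. By the exponential martingale inequality, the noise accumulated within a cell ever exceeds $\delta^{1/4}$ in norm with conditional probability at most $2d\,e^{-\beta/(4d\sqrt\delta)}$. For small $\delta$, no such cell occurs, except with probability at most $C(1+\mathbb E\tau)e^{-\beta s^2/2}$.

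Work outside these two events. Let $t\le\tau$ be $S$-settled, with interval $[t_0,t]$. Each outside block meets at most two cells in this interval and has bounded drift. Hence

$$\|(\mathrm{Id}-U_S)(X_u-X_t)\|\le C_1\delta^{1/4}\qquad(t_0\le u\le t).$$

Put $v_u=U_S(X_u-Q_SX_t)-Z_u^S$. The noise cancels in this difference. The path $v$ is constant unless $I_u=i\in S$. In that case, since $U_iHQ_S=0$,

$$\dot v_u=-U_i\big(Hv_u+H(\mathrm{Id}-U_S)(X_u-X_t)\big).$$

The initial value $v_{t_0}$ is bounded, by $N(X)\le r$ and (10). Lemma 2 on $B_S$ now gives $\|v_t\|_H\le C_2(M^{-1}+\delta^{1/4})$, where $C_1$ and $C_2$ do not depend on $M$ or $\delta$. Choose $M$ large and $\delta$ small, so that this is at most $\varepsilon$.

Since $X_t-Q_SX_t=Z_t^S+v_t$, it follows from (10) that $R_S(X_t)\le s$. Thus every exposed time up to $\tau$ is unsettled, and Lemma 5 gives $\mathcal A_\tau\le JD(b,M,\delta)$. For small $\varepsilon$, Lemma 4 and the two discarded probabilities yield (9).

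**Step 2: all levels, boundedly many rounds.** Let $X_0=0$ and $\tau\le\sigma_J$. Put $r_j=jr/n$, and let $p_j$ be the probability that $N(X)$ reaches $r_j$ by time $\tau$. Restart at that hitting time and apply (9) with a parameter $\eta'$. For $1\le j<n$,

$$p_{j+1}\le Ce^{\eta'\beta}\Big[p_je^{-\beta r_jr/n}+(1+\mathbb E\tau)e^{-\beta r_j^2/2}\Big].$$

The numbers $q_j=p_j\exp\big(\beta j(j-1)r^2/(2n^2)\big)$ then satisfy $q_1\le1$ and

$$q_{j+1}\le Ce^{\eta'\beta}\big[q_j+(1+\mathbb E\tau)e^{\beta r^2/(2n)}\big].$$

Hence $p_n\le C(1+\mathbb E\tau)\exp\big(-\beta(r^2/2-r^2/n-n\eta')\big)$. Choosing $n$ large and then $\eta'$ small proves (8) for $\tau\le\sigma_J$, with $C$ depending on $J$.

**Step 3: any number of rounds.** Let $X^{(k)}$ solve (1) from $0$ at time $\sigma_k$, with the same scheduler and noise. Suppose $N(X)$ first reaches $r$ at a time $t\le\tau$ in $(\sigma_j,\sigma_{j+1}]$, and put $k=\max\{j-J,0\}$.

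The difference $X-X^{(k)}$ follows the noiseless flow from $X_{\sigma_k}$. It vanishes if $k=0$. Otherwise its $H$-norm at time $t$ is at most $C/J$, by Lemma 2. Given $\varepsilon\in(0,r)$, fix $J$ so that this is at most $\varepsilon$.

Then $N(X^{(k)})$ reaches $r-\varepsilon$ during $[\sigma_k,\sigma_{k+J+1}\wedge\tau]$. By Step 2 and a union bound, the probability in (8) is at most

$$Ce^{-\beta((r-\varepsilon)^2/2-\varepsilon)}\sum_{k\ge0}\mathbb E\Big[\mathbf 1\{\sigma_k<\tau\}+(\sigma_{k+J+1}\wedge\tau)-(\sigma_k\wedge\tau)\Big].$$

The sum is at most $1+(J+2)\mathbb E\tau$. Taking $\varepsilon$ small completes the induction. ∎

### B.5 Proof of Corollary 1

Let $\bar X$ solve (1) for the quadratic potential $\frac12x^\top Hx$, with the same scheduler and noise. Inside the well, $\|\nabla f(x)-Hx\|=o(\sqrt\Delta)$. By Lemma 1, $\|X-\bar X\|_H=o(\sqrt\Delta)$ until $X$ exits, uniformly in $\beta$ and in the scheduler.

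The exit time of $X$ therefore lies between the exit times of $\bar X$ from two sets of the form $\{\frac12\|x\|_H^2<(1\mp o(1))\Delta\}$. Apply Theorem 1 to both. ∎

## C Proofs of Theorem 2 and Corollary 2

### C.1 General Bounds

The upper bound on $G$ is in Lemma 2. For the lower bound, choose $a_i\in B_i$ with $\|a_i\|_H=1$. Averaging over signs shows that some $z=\sum_i\pm a_i$ has $\|z\|_H^2\le b$. Cyclic descent takes $z$ to $0$, so it moves each block by at least $1$ in total. Thus $\ell(z)\ge b$ and $G\ge b$.

### C.2 The Ladder

Put $\theta=\kappa^{1/4}-\kappa^{-1/4}$. Let $m\ge1$ be the least power of two with $\theta^2m\ge2$, and let $\mathsf H_m$ be a Hadamard matrix of order $m$.

Arrange $d=2m(p+1)$ coordinates in layers $0,\dots,p$ of size $2m$, and write $\nu(k)$ for the layer of coordinate $k$. Let $E$ be the block matrix whose only nonzero blocks are

$$E_{\nu,\nu-1}=\frac\theta{2\sqrt m}\begin{pmatrix}1&1\\-1&-1\end{pmatrix}\otimes\mathsf H_m\qquad(1\le\nu\le p).$$

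Define $P=\mathrm{Id}+E$ and $H=PP^\top$.

We have $E^2=0$ and $\|E\|\le\theta$. A square-zero matrix is orthogonally similar to a direct sum of nilpotent $2\times2$ blocks and a zero block. It follows that $\|\mathrm{Id}\pm E\|\le\kappa^{1/4}$. Since $P^{-1}=\mathrm{Id}-E$, the spectrum of $H$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

Use the coordinates $y=P^\top z$, so that $\|z\|_H=\|y\|$ and $y_d=z_d$. If $c_k$ is row $k$ of $P$, the descent step at coordinate $k$ is

$$y\mapsto y-\alpha c_k,\qquad\alpha=c_k\cdot y/\|c_k\|^2 .$$

It lowers $z_k$ by $\alpha$. In layer $0$, $c_k$ is the $k$-th standard basis vector. In the other layers,

$$\|c_k\|^2=h:=1+\theta^2/2,\qquad\sum_j|E_{kj}|=A:=\theta\sqrt m\ge\sqrt2 .$$

**Lemma 7.** *Fix $a\in(1,A)$ and $\delta\in(0,1/(4m))$. There is a constant $C$, independent of $p$, and a descent path from $y=(0,\dots,0,1)$ with at most $C^{p+1}$ steps and length at least $(1-4m\delta)a^p$. All of its steps at coordinate $d$ have $\alpha>0$.*

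*Proof.* Choose $\varepsilon\in(0,\frac12]$ such that $\varepsilon A<\min\{\frac12,\frac{\theta^2}2\}$ and $8mh\varepsilon\le A-a$. At each step, update a coordinate $k$ that maximizes $\varepsilon^{\nu(k)}|y_k|$. Stop when this maximum is at most $\delta\varepsilon^p$. We track

$$\Psi(y)=\sum_ja^{\nu(j)}|y_j|,$$

which starts at $a^p$.

A step in layer $0$ lowers $\Psi$ by exactly the length of the step.

Consider a step in a layer $\nu\ge1$. By the choice of $k$, every $j$ in layer $\nu-1$ has $|y_j|\le\varepsilon|y_k|$. Hence $\alpha$ has the sign of $y_k$, and $|y_k|/(2h)\le|\alpha|<|y_k|$. The change in $\Psi$ is at least

$$-a^\nu|\alpha|+a^{\nu-1}\big(A|\alpha|-4m\varepsilon|y_k|\big)\ge a^{\nu-1}|\alpha|\,(A-a-8mh\varepsilon)\ge0 .$$

So the length of the path is at least the net decrease of $\Psi$.

Each step has length at least $|y_k|/(2\sqrt h)\ge\delta\varepsilon^p/(2\sqrt h)$. By Pythagoras, the squared lengths sum to at most $1$. The rule therefore stops after at most $4h\delta^{-2}\varepsilon^{-2p}$ steps. At that point,

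$$\Psi\le2m\delta\sum_{\nu=0}^pa^\nu\varepsilon^{p-\nu}\le4m\delta a^p .$$

Finally, only steps at coordinate $d$ change $y_d$, and they never make it negative. ∎

Letting $a\uparrow A$ and $\delta\downarrow0$ gives $G\ge A^{2p}$. For $b\ge2m$, take $p=\lfloor b/(2m)\rfloor-1$ and pad $H$ with an identity matrix. This gives

$$G\ge A^{-4}A^{b/m}.$$

For $b<2m$ the same bound holds with $H=\mathrm{Id}$.

It remains to compare $A^{1/m}$ with $K$. Note that $h^2=(\kappa+1)^2/(4\kappa)$, so $K\le1+4(h^2-1)\le h^8$.

- If $m=1$, then $A^2=\theta^2\ge h$, and hence $A\ge K^{1/16}$.
- If $m>1$, then $A^2\in[2,4)$, where $\log A^2\ge\frac{\log2}2A^2$ by concavity. Hence
$$\frac{\log A}m\ge\frac{\theta^2}6\ge\frac{\log h}3\ge\frac{\log K}{24}.$$

This proves Theorem 2 with $c=A^{-4}$. ∎

### C.3 Proof of Corollary 2

Fix $a\in(1,A)$ and $\delta=1/(8m)$. Take the ladder with $p=\lceil\log_a(2R\sqrt\beta)\rceil$, so that $d=O(\log\beta)$. In the coordinates $y=P^\top x$ we have $y_d=x_d$ and

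$$f=\tfrac12\sum_{k<d}y_k^2+V(y_d).$$

This gives the stated minimum over $x_1,\dots,x_{d-1}$.

Until $X_{t,d}$ reaches $1$, the process agrees with the one for the quadratic potential. At that time $\frac12\|X\|_H^2\ge\frac12$. Inequality (2) gives part 1, because its factor that is exponential in $d$ is only polynomial in $\beta$.

For part 2, run Algorithm 1 on the path of Lemma 7 with $s=2Ra^{-p}\le\beta^{-1/2}$, computing the thresholds from $H$. Inequality (5) is purely algebraic, so it remains valid. Here $\langle z_0,x\rangle_H=x_d$ and the path has length at least $a^p/2$. Hence $\tau$ occurs by the end of the run.

We check that (7) holds for the run stopped at $\tau$.

- Stages at coordinates other than $d$ have the same dynamics as before.
- At coordinate $d$ there is an extra drift $x_d-V'(x_d)\ge0$. Since $\alpha>0$ in these stages, $\xi$ dominates the Ornstein–Uhlenbeck process of Appendix B.1 pathwise. The stage therefore ends no later.
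- On $\{x_d\le R\}$ we have $\|x\|_H^2\le2f(x)+C$ and $\mathcal L_if\le\sqrt\kappa/\beta$. So (6) holds for stopping times $\sigma\le\tau$.

None of these constants depends on $p$. With $n\le C^{p+1}=\beta^{O(1)}$ and $\beta s^2\le1$, inequality (7) gives $\mathbb E\tau\le\beta^{O(1)}$. ∎

## D Proof of Theorem 3

Let $\alpha=(L+\gamma)/2$, and define

$$dZ_t=-\alpha U_{I_t}Z_t\,dt+\sqrt{2/\beta}\,U_{I_t}\,dW_t,\qquad Z_0=0 .$$

Put $v_i=\alpha\beta\|U_iZ\|^2/4$. The process $e^{v_i}$ is constant unless block $i$ runs. While it runs, the drift of $e^{v_i}$ is $\alpha e^{v_i}(d_i/2-v_i)\le Le^{d_i/2}$. Optional stopping gives

$$\mathbb P\Big(\sup_{t\le T}v_i\ge\frac{d_i}2+u\Big)\le(1+LT)e^{-u}.$$

Take a union bound over the blocks and use $\alpha\ge L/2$. With probability at least $1-\delta$,

$$\sup_{t\le T}\|Z_t\|\le\varrho:=\sqrt{8D/(L\beta)} .$$

The difference $y=X-Z$ solves $\dot y=-U_{I_t}(\nabla f(y)+e_t)$, where

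$$e_t=\big[g(X_t)-\nabla f(X_t)\big]+\big[\nabla f(y_t+Z_t)-\nabla f(y_t)-\alpha Z_t\big].$$

On the event above, $\|U_{I_t}e_t\|\le\zeta+L\varrho/2$ for $t\le T$, so Lemma 1 applies pathwise.

Since $\|\nabla f\|^2\le2Lf$, the function $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. Therefore

$$\sqrt{f(X_t)}\le\sqrt{f(X_0)}+\sqrt{\frac\Gamma{2\gamma}}\Big(\zeta+\frac{L\varrho}2\Big)+\sqrt{\frac L2}\,\varrho .$$

The two terms containing $\varrho$ equal $\sqrt{\kappa\Gamma D/\beta}$ and $2\sqrt{D/\beta}$. As $\kappa\Gamma\ge1$, their sum is at most $3\sqrt{\kappa\Gamma D/\beta}$. ∎
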